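# A Sharp Finite-Sample Bias Bound for the Nonparametric Bellman Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonparametric off-policy policy gradient (NOPG) solves a kernel-smoothed Bellman equation on a fixed dataset. Its published bias bound covers only the limit of infinitely many samples, and we show that it is false without an assumption on the dynamics. The method is meant for small datasets, where the Bellman recursion uses the same transitions repeatedly. We control this reuse by comparing a random walk on the dataset with a walk that receives new data at every step. This gives a bias bound for the unmodified estimator at every sample size, for arbitrarily small bandwidths, and for stochastic and deterministic policies. Examples show that each of its terms is needed. Under smooth noise, the smoothing error that accumulates over the horizon is quadratic in the bandwidth, and the return and its gradient converge at rate $n^{-1/2}$ in up to four dimensions, uniformly in the policy parameters. We also prove consistency with no smoothness assumption on the MDP, for every vanishing bandwidth sequence.

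## 1 Introduction

Off-policy reinforcement learning is attractive when interaction is expensive, since one dataset can serve many policy updates. Kernel smoothing is a simple way to exploit such a dataset, as it turns the Bellman equation into a finite linear system (Ormoneit and Sen, 2002; Kroemer and Peters, 2011). Tosatto et al. (2020) differentiate the solution of this *nonparametric Bellman equation* (NPBE) to obtain NOPG. Their main theorem bounds the bias of the value function for an infinite dataset, and does not address the gradient.

Other analyses leave this gap open. Ormoneit and Sen (2002) prove consistency for smooth problems with finitely many actions and slowly shrinking bandwidths. The finite-time analysis of Domingues et al. (2021) pays a term linear in the bandwidth at each step; see Long et al. (2026) for recent work in this line. Parametric rates are known for other estimators, such as sieve fitted Q-evaluation with smoothness above half the state dimension (Wang et al., 2024), and cross-fitted gradient estimates with sufficiently accurate nuisance functions (Kallus and Uehara, 2020).

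We analyze the NPBE as it stands, without sample splitting or regularization. Our main result, Theorem 2, splits the bias into three parts: a first-order smoothing error paid once, a smoothing error that accumulates, and the cost of reusing data. Theorem 3 extends the analysis to the NOPG gradient. Theorem 4 gives consistency for an arbitrary MDP with a transition density, under a coverage condition that every estimator needs. The hypotheses of Theorem 2 differ from those of the original theorem, and Section 5 shows that some change is unavoidable.

## 2 Notation and Background

Consider an MDP with states in $\mathbb R^{d_s}$, actions in $\mathbb R^{d_a}$, discount factor $\gamma\in[0,1)$ and initial law $\mu_0$. Write $x=(s,a)$ and $d=d_s+d_a$, where $d_s,d_a\ge1$. The pair $x$ produces a reward with mean $r(x)$ and absolute value at most $R_{\max}$, and a next state with law $p(\cdot|x)$. The two may be dependent. A policy $\pi$ has value functions $V,Q$ and return $J=\int V\,d\mu_0$. We write $\mu\otimes\pi$ for the law of $(s,a)$ when $s\sim\mu$, and $B(x,\delta)$ for a closed Euclidean ball.

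The dataset $D=(X_i,R_i,S_i')_{i\le n}$ consists of $n\ge2$ independent transitions with $X_i\sim\beta$. Fix bandwidths $h\in(0,1]$ and $g\in[0,1]$, and set
$$K(u)=e^{-|u|^2/2h^2},\qquad \varepsilon_i(x)=\frac{K(x-X_i)}{\sum_jK(x-X_j)},\qquad \phi=\mathcal N(0,g^2I),\qquad \Phi f=f*\phi .$$
Unequal bandwidths with fixed ratios are covered by rescaling coordinates, since the isotropy of $\phi$ is never used.

**Definition 1** (Tosatto et al., 2020). The estimate $\hat V$ is the unique bounded solution of
$$\hat V(s)=\int\sum_{i=1}^n\varepsilon_i(s,a)\big(R_i+\gamma\,\Phi\hat V(S_i')\big)\,\pi(da|s).\tag{1}$$
The estimated return is $\hat J=\int\hat V\,d\mu_0$. For a parametrized policy, the NOPG gradient is $\nabla_\theta\hat J$.

**The Infinite-Sample Bound.** Let $V_\infty$ solve the equation obtained from (1) as $n\to\infty$. Suppose that $p$ has a density and that $r$, $\log\beta$ and $V_\infty$ are Lipschitz with constants $L_R$, $L_\beta$ and $L_V$. Theorem 3 of Tosatto et al. (2020), repeated in the journal version (Tosatto, Carvalho and Peters, 2021), asserts that
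$$|V_\infty(s)-V(s)|\le\frac1{1-\gamma}\Big(A_{\rm Bias}+\gamma L_V\frac{d_s\,g}{\sqrt{2\pi}}\Big).\tag{2}$$
Here $A_{\rm Bias}$ is a regression bound (Tosatto, Akrour and Peters, 2020). It depends only on $L_R,L_\beta,d,h$, and is of order $h$ as $h\to0$.

**Matching and Resampling.** For very small $h$, the weights $\varepsilon_i$ select the nearest sample. In one-step problems, nearest-neighbor matching is consistent without smoothness (Sharpnack, 2019). Its bias is of order $n^{-2/d}$ for twice differentiable regression functions (Abadie and Imbens, 2006; Viel et al., 2025; Viel, 2026). These results are the closest precedents for Theorem 4 and for our second-order term. In sequential problems, Fonteneau et al. (2010) avoid reuse by deleting each transition once it is used. Giegrich et al. (2023) allow reuse and episodic data, and prove consistency under continuity assumptions when the number of neighbors diverges.

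## 3 The Nonparametric Bellman Equation as a Random Walk

A *query* at $x$ draws an index $I$ with probabilities $\varepsilon_i(x)$ and returns the *answer* $(X_I,R_I,S'_I)$.

**Definition 2.** Starting from $s_0$, draw $a_t\sim\pi(\cdot|s_t)$, query $x_t=(s_t,a_t)$, and denote the answer by $(z_t,Y_t,s_t')$. Obtain $s_{t+1}$ by adding independent noise with law $\phi$ to $s_t'$. In the *shared walk*, with law $P$, all queries use the same random dataset. In the *fresh walk*, with law $\tilde P$, each query uses an independent dataset of size $n$.

Iterating (1) gives $\hat V(s)=E_s[\sum_t\gamma^tY_t\mid D]$. We define $\tilde V(s)=\tilde E_s\sum_t\gamma^tY_t$ and $\tilde J=\int\tilde V\,d\mu_0$. The fresh walk is a Markov chain. It displaces $x_t$ to $z_t\sim T(x_t,\cdot)$ and then follows the true MDP from $z_t$, where
$$T(x,dz)=\kappa(x,z)\beta(dz),\qquad\kappa(x,z)=n\,E\,\frac{K(x-z)}{K(x-z)+\sum_{j=2}^nK(x-X_j)}.\tag{3}$$

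The next theorem compares shared and fresh data for any adaptive sequence of queries. It holds for every probability measure $\beta$, and its bound contains neither the bandwidth nor the dimension explicitly.

**Theorem 1.** *Make $m$ queries $x_1,\dots,x_m$, each drawn by a prescribed rule from the earlier queries and answers. Let $M\ge1$. Suppose that under $\tilde P$, for every $t\ge2$, the conditional law of $x_t$ given $(x_l,z_l)_{l<t}$ is at most $\nu+\nu'$, where the possibly random measures $\nu,\nu'$ satisfy*
$$\sup_z\int\kappa(x,z)\,\nu(dx)\le M,\qquad\tilde E\,\nu'(\mathbb R^d)\le \epsilon .$$
*Then the laws under $P$ and $\tilde P$ of the record of all queries and answers are within total variation distance $m^2(3M/n+\epsilon)$.*

The proof bounds a likelihood ratio from below, in the manner of the H-coefficient and expectation methods of cryptography (Patarin, 2008; Hoang and Tessaro, 2016). All theorems are proved in the supplementary material.

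## 4 Error Analysis of Finite-Sample Estimates

Write $\beta(s)$ and $\beta(a|s)$ for the marginal and conditional densities of $\beta$.

**A1 (Smoothness).** The function $\log\beta$ is $L_\beta$-Lipschitz on $\mathbb R^d$. Both $f=Q$ and $f=V$ satisfy $|f(x)-f(y)|\le L\min\{|x-y|,1\}$.

**A2 (Coverage).** There are $k_s\in[0,d_s]$ and $k_a\in[0,d_a]$ such that, for all $x,s,a$ and $\delta\in(0,1]$,
$$p(B(s,\delta)|x)\le C\delta^{d_s-k_s}\beta(s),\qquad\pi(B(a,\delta)|s)\le C\delta^{d_a-k_a}\beta(a|s).$$
We put $k=k_s+k_a$.

**A3 (Smooth noise).** The laws $p$ and $\pi$ have densities, locally Lipschitz in $s'$ and in $(s,a)$ respectively, with
$$p(s'|x)+|\nabla_{s'}p(s'|x)|\le C\beta(s'),\qquad\pi(a|s)+|\nabla_{s,a}\pi(a|s)|\le C\beta(a|s).$$

The number $k$ counts the directions without noise. The case $k=0$ is a uniform density-ratio condition of the kind used by Munos and Szepesvári (2008). A deterministic policy has $k_a=d_a$ if $\beta(\pi(s)|s)$ is bounded below. Deterministic dynamics with bounded range have $k_s=d_s$.

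Assumption A3 implies A2 with $k=0$ and a larger constant. It holds, for example, with a product Laplace design, bounded dynamics plus nondegenerate Gaussian noise, and a Gaussian policy with fixed covariance and bounded Lipschitz mean.

For $q\in\{1,2\}$, define
$$\rho=\max\{h,n^{-1/d}\},\qquad\ell(x)=\min\{1,(n\beta(x))^{-1/d}\},\qquad\eta_q=h^q+g^q+\int\ell^q\,d\beta ,$$
and let $\ell_\pi(s)=\int\ell(s,a)\,\pi(da|s)$. The function $\ell$ is the local spacing of the samples. From now on, $c$ denotes positive constants that depend only on $d$, $L_\beta$ and $C$.

**Theorem 2.** *Assume A1 and A2 and let $q=1$, or assume A1 and A3 and let $q=2$ and $k_s=k_a=0$. Then, for every $n,h,g$ and every state $s$,*
$$\big|E\hat V(s)-V(s)\big|\le c\left[L\big(h+\ell_\pi(s)\big)+\frac{\gamma L\,\eta_q}{1-\gamma}+\frac{\gamma R_{\max}}{(1-\gamma)^3\,n\rho^k}\right],\tag{4}$$
$$\operatorname{Var}\hat V(s)\le\frac{c\,R_{\max}^2}{(1-\gamma)^4\,n\rho^{d_s+k_a}\beta(s)}.\tag{5}$$
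*If $\mu_0$ satisfies the condition imposed on $p(\cdot|x)$, then also*
$$\big(E(\hat J-J)^2\big)^{1/2}\le c\left[\frac{L\,\eta_q}{1-\gamma}+\frac{R_{\max}}{(1-\gamma)^2\sqrt{n\rho^k}}\right].\tag{6}$$

The integral in $\eta_q$ always tends to zero. For $0\le\alpha\le q/d$ it is at most $n^{-\alpha}\int\beta^{1-\alpha}dx$. Hence, if $\int\sqrt\beta\,dx<\infty$,
$$\eta_1=O(h+g+n^{-1/d}),\qquad\eta_2=O\big(h^2+g^2+n^{-\min\{1/2,\,2/d\}}\big).$$
Under this tail condition, Theorem 2 has three consequences.

- If $k\le d-1$, then $1/(n\rho^k)\le\rho$. The bias is then $O(h+g+n^{-1/d})$, however small the bandwidths are. This includes deterministic policies when $p(s'|x)\le C\beta(s')$.
- Under A3, the first-order error is not multiplied by $1/(1-\gamma)$, as it is in (2). The accumulating error is of second order, although $Q$ is only Lipschitz.
- Under A3 with $d\le4$, every choice $h,g\le n^{-1/4}$ estimates $J$ at rate $n^{-1/2}$.

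NOPG selects its policy using the same data that evaluate it. We therefore need a bound that is uniform in the parameters.

**Theorem 3.** *Let $\log\beta$ be $L_\beta$-Lipschitz, and let $p$ and $\mu_0$ satisfy the first condition in A3. Suppose that*
$$|r(x)-r(y)|+\|p(\cdot|x)-p(\cdot|y)\|_1\le C|x-y| .$$
*Let the density $\pi_\theta(a|s)$, $\theta\in[0,1]^{d_\theta}$, be smooth in $(\theta,s,a)$, with $|\partial_\theta^\alpha\pi_\theta|+|\nabla_{s,a}\partial_\theta^\alpha\pi_\theta|\le C\beta(a|s)$ for all multi-indices with $|\alpha|\le d_\theta+1$. Then*
$$E\sup_\theta\Big(|\hat J_\theta-J_\theta|+|\nabla_\theta\hat J_\theta-\nabla_\theta J_\theta|\Big)\le c'\big(\eta_2+n^{-1/2}\big),$$
*where $c'$ depends only on $d,d_\theta,L_\beta,C,R_{\max}$ and $\gamma$.*

The bound applies to every iterate of NOPG in the parameter cube. A maximizer of $\hat J_\theta$ has expected suboptimality within the class at most twice the right-hand side.

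For consistency alone, neither A1 nor A2 is needed. Let $\nu_t$ be the law of $(s_t,a_t)$ in the true MDP started from $\mu_0$.

**Theorem 4.** *Consider any MDP with a transition density and bounded rewards, any policy, and any probability measure $\beta$ with $\nu_t\ll\beta$ for all $t$. Let $n\to\infty$ and let $h,g\to0$ at arbitrary rates. Then*
$$\int|E\hat V-V|\,d\mu_0\to0,\qquad E(\hat J-J)^2\to0 .$$
*Suppose also that $\pi=\pi_\theta$ is differentiable in total variation in a coordinate of $\theta$, uniformly in $s$, with derivative $\zeta(s,a)\pi(da|s)$ and $\sup_s\int|\zeta|\,d\pi<\infty$. Then $E(\partial_\theta\hat J-\partial_\theta J)^2\to0$ for that coordinate.*

*Conversely, if $\nu_t\not\ll\beta$ for some $t$ with $\gamma^t>0$, then no estimator of $J$ is consistent for all bounded rewards.*

In particular, the usual condition $nh^d\to\infty$ is unnecessary. If $\beta$ is log-Lipschitz, absolute continuity holds whenever $\mu_0$ and $\pi$ have densities.

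## 5 Evaluation of Tightness

We now address two questions.

1. Can the original bound hold with no assumption on the dynamics?
2. Is each term of (4) necessary?

### 5.1 A Counterexample to the Infinite-Sample Bound

Take $d_s=d_a=1$, $\gamma>0$, $g=h$ and $\beta=\frac14e^{-|s|-|a|}$. The policy always plays $a=0$. Set
$$r(s)=\max\{-1,\min\{s,1\}\},\qquad\chi(a)=(1-|a|/h^2)_+ .$$
The next state is uniform on $[1,2]$ with probability $\chi(a)$, and uniform on $[-2,-1]$ otherwise. Thus $V=r+\gamma/(1-\gamma)$.

Both $K$ and $\beta$ factorize, so $V_\infty=r_h+\gamma v$ for a constant $v$. Here $r_h(s)=E\,r(s+U)$, where $U$ has density proportional to $e^{-u^2/2h^2-|s+u|}$. We have $\|r_h-r\|_\infty=O(h)$ and
$$r_h'(s)=E\,r'(s+U)-\operatorname{Cov}\big(r(s+U),\operatorname{sign}(s+U)\big).$$
Hence $L_V\le2$, and the right-hand side of (2) is $O(h)$.

The kernel average of $\chi$ around $0$ is $O(h)$, so $(1-\gamma)v=-1+O(h)$. Therefore $V(s)-V_\infty(s)\to2\gamma/(1-\gamma)$ at every state, and (2) fails for small $h$. The published proof replaces the transition law at a sampled point by the transition law at the query point, which drops exactly this error.

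### 5.2 Lower Bounds

**Theorem 5.** *Let $\beta\propto\exp\big(-(|s|-5)_+-(|a|-5)_+\big)$ and $g=0$. For each item below, there are rewards, dynamics and a policy, independent of $n,h,\gamma$, that satisfy A1 and A2 with constants depending only on $d$. The stated inequality holds for all sufficiently small $\rho$, depending on $\gamma$, with $c_0>0$ depending only on $d$.*

*(a) A3 holds and $E\hat V(0)-V(0)\ge c_0\rho$.*

*(b) The policy is deterministic, $k=d_a$, and $E\hat V(0)-V(0)\ge c_0\rho/(1-\gamma)$.*

*(c) For $d\ge3$, A3 holds, also for $\mu_0$, and $E\hat J-J\ge c_0\rho^2/(1-\gamma)$.*

*(d) For any admissible integers $k_s,k_a$ and $\gamma\le c_0$, we have $L=0$ and $\sup_{|s|\le4}|E\hat V(s)-V(s)|\ge c_0\gamma/(n\rho^k)$.*

Thus, for this design, integer $k_s,k_a$ and fixed small $\gamma>0$, the worst-case bias on $\{|s|\le4\}$ has exact order $\rho+1/(n\rho^k)$. Item (b) shows that the second-order improvement fails under A1 and A2 alone. Item (c) shows that its exponent cannot be raised.

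## 6 Conclusion and Future Work

We replaced the infinite-sample bias bound for the NPBE by a finite-sample bound that holds for arbitrarily small bandwidths, and gave examples attaining its terms. The same analysis controls the NOPG gradient for stochastic policies and yields consistency without smoothness.

Our results assume independent transitions and exact evaluation of the integrals in (1). We do not claim that the constants, or the powers of $1/(1-\gamma)$ in the reuse and variance terms, are optimal. Trajectory data and gradients of deterministic policies are left for future work.

## References

- Abadie, A. and Imbens, G. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74.
- Bolthausen, E. and Sznitman, A.-S. (2002). On the static and dynamic points of view for certain random walks in random environment. *Methods Appl. Anal.* 9.
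- Devroye, L. and Wagner, T. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.* 8.
- Domingues, O., Ménard, P., Pirotta, M., Kaufmann, E. and Valko, M. (2021). Kernel-based reinforcement learning: a finite-time analysis. *ICML*.
- Fonteneau, R., Murphy, S., Wehenkel, L. and Ernst, D. (2010). Model-free Monte Carlo-like policy evaluation. *AISTATS*.
- Giegrich, M., Oomen, R. and Reisinger, C. (2023). K-nearest-neighbor resampling for off-policy evaluation in stochastic control. arXiv:2306.04836.
- Giné, E. and Nickl, R. (2008). A simple adaptive estimator of the integrated square of a density. *Bernoulli* 14.
- Hoang, V. T. and Tessaro, S. (2016). Key-alternating ciphers and key-length extension: exact bounds and multi-user security. *CRYPTO*.
- Kallus, N. and Uehara, M. (2020). Statistically efficient off-policy policy gradients. *ICML*.
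- Kearns, M. and Singh, S. (2002). Near-optimal reinforcement learning in polynomial time. *Mach. Learn.* 49.
- Kroemer, O. and Peters, J. (2011). A non-parametric approach to dynamic programming. *NIPS*.
- Long, K., Li, Y. and Wu, X. (2026). Improved model-based reinforcement learning with smooth kernels. arXiv:2605.07218.
- Munos, R. and Szepesvári, C. (2008). Finite-time bounds for fitted value iteration. *JMLR* 9.
- Ormoneit, D. and Sen, Ś. (2002). Kernel-based reinforcement learning. *Mach. Learn.* 49.
- Patarin, J. (2008). The "coefficients H" technique. *Selected Areas in Cryptography*.
- Pflug, G. (1996). *Optimization of Stochastic Models*. Kluwer.
- Sharpnack, J. (2019). On $L_2$-consistency of nearest neighbor matching. arXiv:1902.02408.
- Stone, C. (1977). Consistent nonparametric regression. *Ann. Statist.* 5.
- Tosatto, S., Akrour, R. and Peters, J. (2020). An upper bound of the bias of Nadaraya–Watson kernel regression under Lipschitz assumptions. arXiv:2001.10972.
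- Tosatto, S., Carvalho, J., Abdulsamad, H. and Peters, J. (2020). A nonparametric off-policy policy gradient. *AISTATS*. arXiv:2001.02435. Cited as Tosatto et al. (2020).
- Tosatto, S., Carvalho, J. and Peters, J. (2021). Batch reinforcement learning with a nonparametric off-policy policy gradient. *IEEE TPAMI*. arXiv:2010.14771.
- Viel, S. (2026). Nearest-neighbour matching on unbounded supports and covariate shift transfer. arXiv:2605.16027.
- Viel, S., Truquet, L. and Yamane, I. (2025). Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity. arXiv:2504.21633.
- Wang, J., Qi, Z. and Wong, R. (2024). A fine-grained analysis of fitted Q-evaluation: beyond parametric models. *ICML*.

# Supplementary Material

## A Properties of the Kernel Weights

The first proposition combines the cone argument of Stone (1977) with the covering argument of Devroye and Wagner (1980). The supremum inside the integral lets us treat deterministic policies and dynamics.

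**Proposition 1.** *There is a constant $c_d$, depending only on $d$, such that for every probability measure $\beta$, every $\delta\ge h$ and every $z$,*
$$\int\sup_{|v-w|\le\delta}\kappa(v,z)\,\beta(dw)\le c_d+\mathbf 1\{\delta>h\}\,n\beta(B(z,8\delta)).$$

*Proof.* Translate and rescale so that $z=0$ and $\delta=1$. Then $h\le1$. For independent $w_1,\dots,w_n\sim\beta$, the left side is at most $E\sum_j\tau_j$, where
$$\tau_j=\sup_{|v-w_j|\le1}\frac{K(v)}{K(v)+\sum_{i\ne j}K(v-w_i)}\le1 .$$
Partition $\mathbb R^d$ into cubes of diameter $1$. Let $N_j$ be the number of points in the cube of $w_j$. Call $w_j$ *far* if $|w_j|>8$.

If $w_j$ is far and $N_j\ge2$, the other points of its cube lie within distance $2$ of $v$. Also $|v|^2-4\ge2|w_j|$. Hence $\tau_j\le e^{-|w_j|}/(N_j-1)$.

Next, partition space into finitely many cones, within each of which any two nonzero vectors have cosine at least $3/4$. In each cone, call one far point of least norm the *leader*. If $w_j$ is another far point of a cone with leader $w_i$, then
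$$|v|^2-|v-w_i|^2=2\langle v,w_i\rangle-|w_i|^2\ge|w_i|\big(\tfrac32|w_j|-2-|w_i|\big)\ge2|w_j|,$$
so $\tau_j\le e^{-|w_j|}$.

Thus every far point other than a leader has $\tau_j\le2e^{-|w_j|}/N_j$. Summing over cubes and adding the leaders bounds the contribution of the far points by a constant depending only on $d$.

The expected number of remaining points is $n\beta(B(0,8))$. When $h=1$, we bound their contribution differently. A point with $N_j\ge2$ has $\tau_j\le e^2/(N_j-1)$, so each of the boundedly many cubes meeting $B(0,8)$ contributes at most $2e^2$. ∎

In the rest of this section, $\log\beta$ is $L_\beta$-Lipschitz. Given $x$, draw an index with probabilities $\varepsilon_i(x)$. Then draw a second index from those remaining, again with probabilities proportional to $K(x-X_i)$. Let $U^{(1)},U^{(2)}$ be the two displacements $X_i-x$. Let $\omega_1(x,\cdot),\omega_2(x,\cdot)$ be their densities, averaged over the dataset.

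**Proposition 2.** *For $i\in\{1,2\}$ and $h\le\tau\le1$,*
$$P(|U^{(i)}|>\tau)\le c\,e^{-\tau^2/8h^2}+2e^{-n\beta(x)\tau^d/c}.\tag{7}$$
*Consequently, $E\min\{|U^{(i)}|^2,1\}\le c\,(h^2+\ell(x)^2)$.*

*Proof.* The number $N$ of samples in $B(x,\tau/2)$ has mean $\bar N\ge n\beta(x)\tau^d/c$. The event $G=\{N\ge\max(2,\bar N/2)\}$ fails with probability at most $2e^{-\bar N/8}$. This follows from Chernoff's bound if $\bar N\ge4$, and is trivial otherwise.

On $G$, the kernel mass left after deleting any one sample is at least $\frac14\bar Ne^{-\tau^2/8h^2}$. The expected kernel mass outside $B(x,\tau)$ is at most
$$n\beta(x)\,e^{-\tau^2/4h^2}\int e^{-|u|^2/4h^2+L_\beta|u|}\,du\le c\,n\beta(x)h^de^{-\tau^2/4h^2}.$$
Dividing and using $h\le\tau$ gives (7). Integrating against $2\tau\,d\tau$ gives the moment bound. ∎

The next proposition gains one order by symmetrization. A similar addition of the smoothness of two factors is familiar from quadratic functionals (Giné and Nickl, 2008). Here we must also handle the random denominator in (3).

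**Proposition 3.** *Let $|f(x)-f(y)|\le L\min\{|x-y|,1\}$. If $\nu$ is a locally Lipschitz probability density with $\nu+|\nabla\nu|\le c\beta$, then*
$$\Big|\int(Tf-f)\,d\nu\Big|\le cL\Big(h^2+\int\ell^2\,d\beta\Big).$$
*For such a function $f$ on the state space and a locally Lipschitz density $\mu$,*
$$\Big|\int(\Phi f-f)\,d\mu\Big|\le\tfrac12Ld_sg^2\|\nabla\mu\|_1 .$$

*Proof.* Fix $u$, and let $U_j=X_j-x$, which has density $\beta(x+\cdot)$. Put
$$F=\frac{K(u)}{K(u)+\sum_{j\ge2}K(U_j)},$$
and let $F_j$ be the same ratio with $K(U_j)$ omitted. Then $\omega_1(x,u)=n\beta(x+u)\,EF$.

We differentiate the densities of the $U_j$ with respect to $x$, which dominated convergence permits. Since $E\nabla\log\beta(X_j)=0$ and $F_j$ is independent of $X_j$,
$$\nabla_xEF=\sum_{j\ge2}E\big[(F-F_j)\nabla\log\beta(X_j)\big].$$
Moreover,
$$F_j-F=\frac{K(U_j)}{K(u)+\sum_{i\ge2}K(U_i)}\,F_j .$$
This is the probability that sample $j$ is drawn first and the sample at $x+u$ second. Therefore $n\beta(x+u)\sum_jE(F_j-F)=\omega_2(x,u)$, and
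$$|\nabla_x\omega_1|\le L_\beta(\omega_1+\omega_2).\tag{8}$$

Let $H(x,u)=\nu(x)\omega_1(x,u)$. The quantity to bound is $\iint H(x,u)\,(f(x+u)-f(x))\,du\,dx$. The region $|u|>1$ contributes at most $L\int P(|U^{(1)}|>1)\,d\nu$. By the substitution $(x,u)\mapsto(x+u,-u)$, the remainder equals
$$\frac12\iint_{|u|\le1}\big(H(x,u)-H(x+u,-u)\big)\big(f(x+u)-f(x)\big)\,du\,dx .$$
Because $EF$ is even in $u$, we have $|H(x,u)-H(x,-u)|\le c|u|H(x,u)$ for $|u|\le1$. Also,
$$\int|H(x,-u)-H(x+u,-u)|\,dx\le|u|\int|\nabla_xH(x,-u)|\,dx .$$
With (8), the remainder is at most $cL\iint_{|u|\le1}|u|^2(\nu+|\nabla\nu|)(\omega_1+\omega_2)\,du\,dx$ in absolute value. Proposition 2 now gives the first claim.

For the second claim, the same substitution gives
$$\int(\Phi f-f)\,d\mu=\frac12\iint\big(\mu(s)-\mu(s+u)\big)\big(f(s+u)-f(s)\big)\,ds\,\phi(du).$$
The inner integral is at most $L|u|^2\|\nabla\mu\|_1$ in absolute value. ∎

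## B Proofs of the Theorems

### Proof of Theorem 1

We may assume $m\le n$. To answer the query $x_t$, give each sample $i$ an independent exponential clock of rate $K(x_t-X_i)$, and return the sample whose clock rings first. Add the ringing time $\lambda_t$ to the record. Given the data, the index and the time have joint density $K(x_t-X_i)\exp(-\lambda\sum_jK(x_t-X_j))$. Define
$$K_{tl}=K(x_t-z_l),\qquad b_t=\int\big(1-e^{-\lambda_tK(x_t-z)}\big)\beta(dz),\qquad\sigma=\sum_tb_t .$$

As reference measure, let the queries follow their prescribed rule, let the answers be independent copies of $(X_1,R_1,S_1')$, and give the times Lebesgue measure. The fresh record has density
$$\tilde f=\prod_tnK_{tt}e^{-\lambda_tK_{tt}}(1-b_t)^{n-1}.$$
For the shared record, keep only the outcomes with $m$ distinct indices. Each unused sample contributes a factor $\int e^{-\sum_t\lambda_tK(x_t-z)}\beta(dz)\ge(1-\sigma)_+$. Its density therefore satisfies
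$$f\ge\frac{n!}{(n-m)!}\,(1-\sigma)_+^{n-1}\prod_tK_{tt}e^{-\lambda_t\sum_lK_{tl}} .$$
Hence $f/\tilde f\ge W_1W_2W_3$, where
$$W_1=\prod_t\Big(1-\frac{t-1}n\Big),\qquad W_2=\Big(\frac{(1-\sigma)_+}{\prod_t(1-b_t)}\Big)^{n-1},\qquad W_3=\prod_{t\ne l}e^{-\lambda_tK_{tl}} .$$
All three factors lie in $[0,1]$. The total variation distance is thus $\tilde E(1-f/\tilde f)_+\le\sum_i\tilde E(1-W_i)$.

*The first two factors.* Clearly $1-W_1\le m(m-1)/(2n)$. Under $\tilde P$, $b_t$ is the continuous distribution function of one clock, evaluated at the minimum of $n$ independent clocks. Given the past, it is therefore distributed as the minimum of $n$ uniform variables. So the $b_t$ are independent with mean $1/(n+1)$.

The inequalities $1-\sigma\le\prod_t(1-b_t)\le1-\sigma+\sum_{l<t}b_lb_t$ give
$$1-W_2\le\mathbf 1\{\sigma>\tfrac12\}+2n\sum_{l<t}b_lb_t .$$
The right side has mean at most $(2m+m(m-1))/n$. The first two factors together contribute at most $2m^2/n$.

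*The third factor.* We have $1-W_3\le\sum_{t\ne l}(1-e^{-\lambda_tK_{tl}})$. By the form of $\tilde f$, the times are conditionally independent given all queries and answers, and the law of $\lambda_l$ depends only on $(x_l,z_l)$. The hypothesis therefore remains valid when the earlier times are added to the conditioning.

If $l>t$, the conditional law of $z_l$ is at most $M\beta+\nu'T$. The corresponding term has mean at most $M\tilde Eb_t+\epsilon\le M/n+\epsilon$.

If $l<t$, averaging over the dataset and the clocks of query $t$ gives
$$\tilde E\big[1-e^{-\lambda_tK_{tl}}\,\big|\,x_t,z_l\big]=E\,\frac{K_{tl}}{K_{tl}+\sum_{j=1}^nK(x_t-X_j)}\le\frac{\kappa(x_t,z_l)}n\le1 .$$
Averaging over $x_t$ again gives at most $M/n+\epsilon$.

The total is at most $2m^2/n+m^2(M/n+\epsilon)\le m^2(3M/n+\epsilon)$. ∎

**Application to the walks.** Let $\mathrm{TV}_1$ be the distance in Theorem 1 for one walk up to time $t$, so that $m=t+1$. Let $\mathrm{TV}_2$ be the distance for two walks, started independently and run one after the other, so that $m=2t+2$. Then
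$$|EY_t-\tilde EY_t|\le2R_{\max}\mathrm{TV}_1,\qquad E\big(E[Y_t|D]-\tilde EY_t\big)^2\le4R_{\max}^2\mathrm{TV}_2 .\tag{9}$$
For the second bound, the two walks are independent given $D$, so its left side equals $E(Y_t-\tilde EY_t)(Y_t'-\tilde EY_t)$. This product has mean zero under $\tilde P$ and ranges over an interval of length at most $4R_{\max}^2$. The use of two walkers is standard for random walks in random environments (Bolthausen and Sznitman, 2002).

In both experiments, each conditional law required by Theorem 1 is either the law of an initial query or has the form
$$\nu^z=\big(p(\cdot|z)*\phi\big)\otimes\pi .$$
All of this remains true when the policy depends on time.

### Proof of Theorem 2

*Coverage.* The densities $\beta(x)$ and $\beta(s)$ are log-Lipschitz, and hence bounded by $c$. The conditional density $\beta(a|s)$ is also log-Lipschitz in $(s,a)$. Since $\Phi\beta(s)\le c\beta(s)$, convolution with $\phi$ preserves the conditions on $p$ in A2 and A3, up to a constant.

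It follows that $\nu^z(B(w,\delta))\le c\delta^{d-k}\beta(w)$ for $\delta\le1$. By Fubini's theorem, every $F\ge0$ satisfies
$$\int F\,d\nu^z\le c\delta^{-d}\int\!\!\int_{B(w,\delta)}F\,d\nu^z\,dw\le c\delta^{-k}\int\sup_{B(w,\delta)}F\ \beta(dw).\tag{10}$$
Take $F=\kappa(\cdot,z')$ and $\delta=\rho$. If $\rho>h$, then $n\beta(B(z',8\rho))\le cn\rho^d=c$. Proposition 1 therefore shows that $\nu^z$ meets the hypothesis of Theorem 1 with $M=c\rho^{-k}$ and $\epsilon=0$.

The same holds for $\mu_0\otimes\pi$ under the assumption made for (6). A point mass at $s$ satisfies the first condition in A2 with $k_s=d_s$ and constant $c/\beta(s)$. For this initial law we can take $M_s=c\rho^{-d_s-k_a}/\beta(s)\ge M$.

*Reuse of the data.* We have $EY_0=\tilde EY_0$. Sum (9) over $t$ with weights $\gamma^t$, using the triangle inequality in $L^2$. This gives
$$|E\hat V(s)-\tilde V(s)|\le\frac{24\gamma R_{\max}M}{(1-\gamma)^3n},\qquad\|\hat J-\tilde J\|_2\le\frac{7R_{\max}}{(1-\gamma)^2}\sqrt{\frac Mn}.\tag{11}$$
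The first bound does not involve $M_s$, because Theorem 1 puts no condition on the first query. The second also holds for $\hat V(s)-\tilde V(s)$ with $M_s$ in place of $M$, which proves (5).

*Smoothing.* In the fresh walk, $\tilde EV(s_t)=\tilde EQ(x_t)$ and $\tilde E[Y_t+\gamma V(s_t')]=\tilde EQ(z_t)$. Telescoping, as in the simulation lemma (Kearns and Singh, 2002), gives
$$\tilde V(s)-V(s)=\sum_{t\ge0}\gamma^t\Big(\tilde E_s[Q(z_t)-Q(x_t)]+\gamma\tilde E_s[V(s_{t+1})-V(s_t')]\Big).\tag{12}$$
By Proposition 2, $|TQ-Q|\le cL(h+\ell)$. The $Q$-term at $t=0$ is therefore at most $cL(h+\ell_\pi(s))$ in absolute value.

For $t\ge1$, condition on $z_{t-1}=z$, so that $x_t\sim\nu^z$. Since $\ell$ is log-Lipschitz, (10) with $F=\ell$ and $\delta=1$ bounds the $Q$-term by $cL\eta_1$. Each $V$-term is at most $L\sqrt{d_s}\,g$.

Under A3, we have $\nu^z+|\nabla\nu^z|\le c\beta$ and $\|\nabla p(\cdot|z)\|_1\le C$. Proposition 3 then improves both of these bounds to $cL\eta_2$.

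Summing (12) and adding (11) proves (4). For the start $\mu_0$, the term at $t=0$ obeys the same bound as the later terms, which proves (6). ∎

### Proof of Theorem 3

Let $\pi_0,\dots,\pi_t$ be policies used at times $0,\dots,t$. Define $\Delta_t(\pi_0,\dots,\pi_t)$ as $E[Y_t|D]$ minus the true mean reward at time $t$, both from the start $\mu_0$. This expression is multilinear in the policies, and
$$\hat J_\theta-J_\theta=\sum_t\gamma^t\Delta_t(\pi_\theta,\dots,\pi_\theta).$$

Suppose that the policies satisfy A3 with a common constant. Let $Q_j$ and $V_j$ be the true conditional means of the reward at time $t$, given $x_j$ and $s_j$ respectively. They are bounded by $R_{\max}$. Each $Q_j$ is $c'$-Lipschitz, because it is either $r$ or the integral of $V_{j+1}$ against $p(\cdot|x)$. Each $V_j$ is then $c'$-Lipschitz, because $\|\pi_j(\cdot|s)-\pi_j(\cdot|s')\|_1\le c|s-s'|$. These constants do not depend on $t$ or $j$.

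As in (12), $\tilde EY_t$ differs from the true mean by
$$\sum_{j\le t}\tilde E[Q_j(z_j)-Q_j(x_j)]+\sum_{j<t}\tilde E[V_{j+1}(s_{j+1})-V_{j+1}(s_j')].$$
Proposition 3, together with (9) for $M=c$, gives
$$\|\Delta_t\|_2\le c'(t+1)\big(\eta_2+n^{-1/2}\big).\tag{13}$$

For $1\le|\alpha|\le d_\theta+1$, we express the derivative as a scaled difference of policies, as in the method of weak derivatives (Pflug, 1996):
$$\partial_\theta^\alpha\pi_\theta=C(\pi'-\pi''),\qquad\pi'=\beta(a|s)+C^{-1}\partial_\theta^\alpha\pi_\theta,\qquad\pi''=\beta(a|s).$$
Both $\pi'$ and $\pi''$ are nonnegative, integrate to one, and satisfy A3 with constant $2+2L_\beta$.

The envelope $C\beta(a|s)$ permits differentiation under the integrals. By the product rule, $\partial^\alpha_\theta\Delta_t$ is a linear combination of terms covered by (13), with total absolute coefficient at most $c'(t+1)^{|\alpha|}$. Since $|\Delta_t|\le2R_{\max}$, the series over $t$ can be differentiated term by term. Hence
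$$\sup_\theta\|\partial_\theta^\alpha(\hat J_\theta-J_\theta)\|_2\le c'(\eta_2+n^{-1/2})\qquad\text{for }|\alpha|\le d_\theta+1 .$$

Finally, iterating the inequality $\sup_{[0,1]}|F|\le\int|F|+\int|F'|$ over the coordinates gives
$$\sup_\theta|F|\le\sum_{\alpha\in\{0,1\}^{d_\theta}}\int|\partial^\alpha F|\,d\theta .$$
Apply this to $\hat J_\theta-J_\theta$ and to its first partial derivatives, and take expectations. ∎

### Proof of Theorem 4

We allow time-dependent policies $\pi_t$. Let $\mu_t$ be the true law of $s_t$, which has a density for $t\ge1$.

*Step 1: one query.* Fix $x$ in the support of $\beta$ and $\delta>0$, and put $b=\beta(B(x,\delta/2))>0$. With probability tending to one, this ball contains at least $nb/2$ samples. On that event, the samples outside $B(x,\delta)$ have total weight at most $(2/b)e^{-3\delta^2/8h^2}$, which tends to zero.

Thus $Tf\to f$ in $L^1(\beta)$ for bounded continuous $f$. Proposition 1 with $\delta=h$ gives $\beta T\le c_d\beta$, so $T$ has norm at most $c_d$ on $L^1(\beta)$. By density, the convergence holds for every bounded measurable $f$.

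*Step 2: the fresh walk.* Let $|f_n|,|f|\le1$ and $f_n\to f$ in $L^1(\nu_t)$. Put $A=\{d\nu_t/d\beta>0\}$. For bounded sequences, convergence in $L^1(\nu_t)$ is equivalent to convergence in $L^1(\beta|_A)$. By Step 1,
$$\int_A|Tf_n-f|\,d\beta\le c_d\int_A|f_n-f|\,d\beta+2\int_AT\mathbf 1_{A^c}\,d\beta+\int|Tf-f|\,d\beta\to0 .$$
Hence $Tf_n\to f$ in $L^1(\nu_t)$.

Similarly, for $t\ge1$, bounded convergence $f_n\to f$ in $L^1(\mu_t)$ implies $\Phi f_n\to f$ in $L^1(\mu_t)$. This holds because $\|\mu_t*\phi-\mu_t\|_1\to0$ and $\Phi f\to f$ Lebesgue-almost everywhere.

Integration against $\pi_t$ is a contraction from $L^1(\nu_t)$ to $L^1(\mu_t)$. Integration against $p$ is a contraction from $L^1(\mu_{t+1})$ to $L^1(\nu_t)$. Composing these four operations shows that bounded convergence $f_n\to f$ in $L^1(\nu_t)$ implies
$$\tilde E_sf_n(z_t)\to E_s^{\rm true}f(x_t)\quad\text{in }L^1(\mu_0).\tag{14}$$

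*Step 3: reuse of the data.* Let $w=d\nu_{t+1}/d\beta$ and $N\ge1$. The measure $p(\cdot|z)\otimes\pi_{t+1}$ is at most $N\beta$ on the set
$$\{(s,a):\ \mu_{t+1}(s)>0,\ \ p(s|z)\,w(s,a)\le N\mu_{t+1}(s)\}.$$
Let $e_N(z)$ be its mass outside this set. Then $\nu^z$ is at most $N\beta$ plus a measure of mass $e_N(z)+\|p(\cdot|z)*\phi-p(\cdot|z)\|_1$.

By (14), the expectation of this mass at $z=z_t$ tends to $\int e_N\,d\nu_t$. As $N\to\infty$, that integral tends to $\mu_{t+1}(\{s:\mu_{t+1}(s)=0\})=0$. Likewise, $\nu_0$ is at most $N\beta$ plus a measure whose mass vanishes as $N\to\infty$.

Apply Theorem 1 with $M=c_dN$, and let first $n$ and then $N$ tend to infinity. This shows that $\mathrm{TV}_1,\mathrm{TV}_2\to0$ for every fixed $t$.

*Step 4: conclusion.* Equations (9) and (14) with $f_n=r$ give $\Delta_t\to0$ in $L^2$. Since $s_0$ is part of the record, we also have
$$\int|E_sY_t-\tilde E_sY_t|\,\mu_0(ds)\le2R_{\max}\mathrm{TV}_1\to0 .$$
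Dominated convergence in $t$ proves the first two claims.

For the gradient, fix $G>\sup_s\int|\zeta|\,d\pi$. The derivative has total mass zero, so it equals $G(\pi^+-\pi^-)$ for the policies
$$\pi^\pm=\Big(1+G^{-1}\zeta_\pm-G^{-1}\!\int\zeta_\pm\,d\pi\Big)\pi\ll\pi .$$
Let $\Delta^\pm_{t,j}$ denote $\Delta_t$ with $\pi^\pm$ used at time $j$ and $\pi$ at all other times. By multilinearity,
$$\partial_\theta(\hat J-J)=G\sum_t\gamma^t\sum_{j\le t}(\Delta_{t,j}^+-\Delta_{t,j}^-).$$
The modified processes still have state-action laws that are absolutely continuous with respect to $\beta$. Each $\Delta^\pm_{t,j}$ therefore tends to zero in $L^2$. Each is bounded by $2R_{\max}$, so dominated convergence applies again.

For the converse, choose a set $A$ with $\beta(A)=0<\nu_t(A)$. The rewards $0$ and $\mathbf 1_A$ give the same law of $D$ and different returns. ∎

### Proof of Theorem 5

Every query below satisfies $|s|\le4$ and $|a|\le1$, so $\beta$ is constant on the unit ball around it. Let $U=U^{(1)}$. By Proposition 2, there is a constant $\Lambda$ such that $P(|U|>\Lambda\rho)\le1/4$ whenever $\Lambda\rho<1$.

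Proposition 1 gives $\beta(B(x,\rho))\,\kappa(x,z)\le c$, so the density of $U$ is at most $c\rho^{-d}$. Hence there is $c_1>0$ such that each coordinate of $U$ satisfies
$$P\big(|U_i|\ge c_1\rho,\ |U|\le1\big)\ge\tfrac12 .\tag{15}$$

In (a)–(c), the rewards are deterministic, and $p(\cdot|x)=\mu_0$ is a smooth density supported in the unit ball. Thus $Q-r$ is constant. In (a) and (c), the policy is a fixed smooth density supported in the unit ball.

*(a)* Take $r=\min\{|s|,1\}$. By (15), the first term of (12) at $s=0$ is at least $c_1\rho/2$. The remaining terms and the reuse error (11) are $O(\eta_2+1/n)$, which is $O(\rho^{3/2})$ for this design.

*(b)* Let the policy play $a=0$, and take $r=\min\{|a|,1\}$, so that $V=0$. By (15), $\tilde P(Y_t\ge c_1\rho)\ge1/2$. Also $\mathrm{TV}_1\le c(t+1)^2/(n\rho^{d_a})\le c(t+1)^2\rho$. For small $\rho$, it follows that $P(Y_t\ge c_1\rho)\ge1/4$ for all $t\le1/(1-\gamma)$. All rewards are nonnegative, so summing over these times gives the claim.

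*(c)* Take $r=\min\{|x|^2,25\}$. On $|u|\le1$, the density of $U$ is even and $r(x+u)-r(x)=2\langle x,u\rangle+|u|^2$. By (15) and (7),
$$Tr(x)-r(x)\ge\tfrac12c_1^2\rho^2-25\,P(|U|>1)\ge\tfrac14c_1^2\rho^2$$
for small $\rho$. Sum (12) over $t$. The reuse error is $O(1/n)$, and $1/n\le\rho^3$.

*(d)* Let $\mu_\pm$ be uniform on $(d_s-k_s)$-dimensional unit balls centered at $\pm(3,0,\dots,0)$. Let $\pi$ be uniform on a $(d_a-k_a)$-dimensional unit ball centered at $0$. A ball of dimension zero is a point. Independently of $x$, the reward is a fair sign, and the next state has law $\mu_+$ or $\mu_-$ according to that sign. Then $Q=V=\tilde V=0$ and A2 holds.

Put $\nu_\pm=\mu_\pm\otimes\pi$ and $e_i^\pm=\int\varepsilon_i\,d\nu_\pm$. If the second query selects a different sample from the first, its reward has conditional mean zero. Therefore
$$E_{\mu_\pm}Y_1=\tfrac12E\sum_ie_i^\pm(e_i^+-e_i^-).$$
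Let $A$ be the $\Lambda\rho$-neighborhood of the support of $\nu_+$. Then $\beta(A)\le c\rho^k$, $\nu_+T(A)\ge3/4$ and $\nu_-T(A)\le1/4$. The Cauchy–Schwarz inequality gives
$$E_{\mu_+}Y_1-E_{\mu_-}Y_1=\frac12E\sum_i(e_i^+-e_i^-)^2\ge\frac{\big(\nu_+T(A)-\nu_-T(A)\big)^2}{2n\beta(A)}\ge\frac1{c\,n\rho^k}.$$

Finally, $EY_0=0$, and (9) gives $|EY_t|\le c(t+1)^2/(n\rho^k)$. For $\gamma\le1/2$, the times $t\ge2$ thus contribute at most $c\gamma^2/(n\rho^k)$. For small $\gamma$, we obtain $\int E\hat V\,d(\mu_+-\mu_-)\ge\gamma/(c\,n\rho^k)$, which proves the claim. ∎
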